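# Bootstrap bandwidth selection for the latency in mixture cure models: a sharp threshold and a persistence law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bootstrap bandwidth selector for the kernel latency estimator is analysed when the covariate has a weak effect, or none, on the survival of the uncured. With the usual pilot bandwidth of order $n^{-1/9}$, the selector is asymptotically optimal for effects of size $n^{-\alpha}$ with $\alpha<2/9$, and it loses a power of $n$ for every $\alpha>2/9$. When there is no effect, its limit law is obtained, and the probability that it exceeds a fixed bandwidth, as it then should, is shown to be $n^{-\theta/9+o(1)}$. Here $\theta$ is a Gaussian persistence exponent that depends on the kernel alone. It equals $1/2$ for the uniform kernel and $1/4$ for the triangular kernel. A data-driven pilot bandwidth removes the loss.

## 1 Introduction

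In many survival studies, part of the population never experiences the event. The mixture cure model (Boag 1949) describes such data through the probability of cure, or *incidence*, and the survival function of the uncured, or *latency*. A covariate may act on one of them and hardly at all on the other. In the model of Taylor (1995), for instance, it acts on the incidence only.

A kernel estimator of the incidence was given by Xu and Peng (2014), and one of the latency by López-Cheda, Cao, Jácome and Van Keilegom (2017). López-Cheda, Jácome and Cao (2017), hereafter LJC, studied the asymptotic behaviour of the latter. They proposed choosing its bandwidth by minimizing a bootstrap mean integrated squared error (MISE), computed with a pilot bandwidth $g$ of order $n^{-1/9}$. They assessed this selector by simulation and reported that the pilot has little influence. In their colorectal cancer data, age appears to have no effect on the latency of early-stage patients.

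This suggests a question that does not seem to have been considered: *what does the selector do when the covariate does not affect the latency?* The resampling plan of LJC assumes that censoring is independent of the covariate. Under that assumption, pooling subjects with different cure probabilities does not distort a common latency, so any fixed bandwidth has MISE of order $1/n$. We show that the selector misses this. It stays at the scale of its pilot, and it escapes to large bandwidths only when a certain Gaussian process keeps one sign across all intermediate scales. We also determine how strong the covariate effect must be for the selector to work.

The theory of bootstrap and related selectors known to us (Härdle and Bowman 1988; Hall, Marron and Park 1992; Cao 1993; see also Li and Datta 2001 for censored regression) concerns a fixed, nonzero leading bias. The case $\alpha=0$ of Theorem 1 below is of that classical type. Irrelevant covariates have been studied for cross-validation, which can smooth them out (Hall, Li and Racine 2007). Persistence exponents have their own literature (Sinai 1992; Aurzada and Dereich 2013), and we borrow from the latter paper the combination of coupling, positive correlation and added drift. We know of no earlier link between these exponents and bootstrap bandwidths.

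Section 2 gives the notation, the assumptions and the main theorems. Section 3 treats the choice of the pilot, and Section 4 the usual kernels. All proofs are in the Appendix.

## 2 Main results

### 2.1 Notation and nonparametric estimators

Let $Y$ be the lifetime, with $Y=\infty$ for cured subjects, $C$ the censoring time and $X$ a real covariate. Put
$$p(y)=P(Y<\infty\mid X=y),\qquad S_0(t|y)=P(Y>t\mid Y<\infty,X=y).$$
The sample consists of $n$ independent copies $(X_i,O_i)$ of $(X,O)$, where $O=(T,\delta)$, $T=\min(Y,C)$ and $\delta=1\{Y\le C\}$. Finite lifetimes are bounded by $\tau$. We fix a point $x$ and regard the target $S_0=S_0(\cdot|x)$ as an element of $\mathbb H=L^2([0,\tau],w(t)dt)$, with norm $\|\cdot\|$.

For a law $P$ of $O$ and $t\le\tau$, let $H^1_P(t)=P(T\le t,\delta=1)$, $R_P(t)=P(T\ge t)$ and $d\Lambda_P=dH^1_P/R_P$. Define
$$S_P(t)=\prod_{u\le t}(1-d\Lambda_P(u)),\qquad p_P=1-S_P(\tau),\qquad L_P=\frac{S_P-1+p_P}{p_P},$$
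with $0/0=0$. Let $K_h=K(\cdot/h)/h$, and let $\hat P$ give mass $B_{hi}(y)=K_h(y-X_i)/\sum_jK_h(y-X_j)$ to $O_i$. The estimators in LJC are $\hat p_h(y)=p_{\hat P}$ and $\hat S_{0,h}(\cdot|y)=L_{\hat P}$. We write $\hat S_{0,h}=\hat S_{0,h}(\cdot|x)$.

The influence function of $L_P$ is
$$\eta_P(O)(t)=-\frac{S_P(t)}{p_P}\,\xi_P(O,t)+\frac{(1-p_P)(1-S_P(t))}{p_P^2}\,\xi_P(O,\tau),\tag{1}$$
where
$$\xi_P(O,t)=\int_{[0,t]}\frac{1\{T\in du,\delta=1\}-1\{T\ge u\}\,d\Lambda_P(u)}{R_P(u)-P(T=u,\delta=1)}.$$
In Theorem 1 of the arXiv version of LJC, the second term of (1) has a minus sign. The plus sign is needed for (1) to vanish at $t=\tau$, and Lemma 6 proves the representation in this form.

Suppose that the laws $P_i$ come from cure models with a common censoring law that has mass beyond $\tau$. A mixture $\bar P=\sum_i\pi_iP_i$ is then such a model too, and
$$p_{\bar P}=\sum_i\pi_ip_{P_i},\qquad L_{\bar P}=\frac{\sum_i\pi_ip_{P_i}L_{P_i}}{\sum_i\pi_ip_{P_i}}.\tag{2}$$

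The bootstrap of LJC keeps the $X_i$ fixed and draws $C_i^*$ from the Kaplan–Meier estimator of the censoring law. It draws $Y_i^*$ from $\hat S_{0,g}(\cdot|X_i)$ with probability $\hat p_g(X_i)$, and sets $Y_i^*=\infty$ otherwise. The selector $h^*$ minimizes
$$M^*(h)=E^*\|\hat S^*_{0,h}-\hat S_{0,g}\|^2\tag{3}$$
over a grid $\mathcal G$. We study the exact bootstrap expectation, without Monte Carlo error.

### 2.2 Theoretical results

We assume the following throughout.

* **(A1)** $X$ has density $m$ on a compact interval $D$ with $x$ in its interior. On $D$, the functions $m$ and $p$ are twice continuously differentiable, $m>0$ and $0<p<1$.
* **(A2)** $C$ is independent of $(X,Y)$. Its distribution function $G$ is continuous, and $G(\tau)<1$.
* **(A3)** $S_0(t|y)=(1-\varepsilon)\Psi(t|x)+\varepsilon\Psi(t|y)$, where $\varepsilon=n^{-\alpha}$ and $\alpha\in[0,\infty]$. Each $\Psi(\cdot|y)$ is a survival function with $\Psi(0|y)=1$ and $\Psi(\tau|y)=0$. The function $\Psi$ and its first two $y$-derivatives are continuous on $[0,\tau]\times D$.
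* **(A4)** $K$ is a bounded symmetric density, nonincreasing on $[0,\infty)$, positive on $(-1,1)$ and zero elsewhere. The weight $w$ is bounded away from $0$ and $\infty$ on $[0,\tau]$.
* **(A5)** $\mathcal G$ has $\lceil n^\kappa\rceil$ logarithmically equispaced points from $n^{-1/4}$ to $\bar h$, for fixed $\kappa,\bar h>0$. The pilot $g$ is nonrandom and $g\asymp n^{-\gamma}$, with $0<\gamma<1/5$.

In (A3), $\alpha=0$ is a general fixed smooth model and $\alpha=\infty$ is a covariate-free latency. The incidence may depend on the covariate in every case. LJC use $\gamma=1/9$, with a constant proportional to the sample range.

Put $c_K=\int K^2$, $d_K=\int u^2K(u)du$ and $\Delta(t|y)=\Psi(t|y)-\Psi(t|x)$. By (2), the smoothing bias is $\varepsilon b(h)$, where
$$b(h)=\frac1{\mu_h}\int K_h(x-y)m(y)p(y)\Delta(\cdot|y)\,dy,\qquad \mu_h=\int K_h(x-y)m(y)p(y)\,dy.\tag{4}$$
As $h\to0$, $\mu_h\to\mu_0=m(x)p(x)$ and $b(h)=\frac12d_Kh^2B+o(h^2)$, where $B=\partial_y^2\Psi+2\,\partial_y\Psi\,(mp)'/(mp)$ at $y=x$.

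Let $P_y$ be the law of $O$ given $X=y$. Let $\Sigma$ be the covariance operator of $\eta_{P_x}(O)$ under $P_x$, divided by $m(x)$, and put $V=\operatorname{tr}\Sigma$. For $B\ne0$ and $\alpha<1/2$, the asymptotic MISE is minimized by
$$h_0=\Big(\frac{c_KV}{d_K^2\|B\|^2\,n\varepsilon^2}\Big)^{1/5}.$$
The consistency statements need one more condition. Its second part follows from the first when $\bar h$ is small.

* **(A6)** $B\ne0$, and $b(h)\ne0$ for $0<h\le\bar h$.

The critical exponent is $\alpha_c=(1-5\gamma)/2$, which equals $2/9$ for $\gamma=1/9$.

**Theorem 1.** *If (A6) holds and $0\le\alpha<\alpha_c$, then $h^*/h_0\to1$ in probability.*

For weaker effects, let $\mathbb B$ be a Brownian motion in $\mathbb H$ with $\operatorname{Cov}\mathbb B(1)=2\Sigma$. Put $J(f)=\int_0^\infty f\,d\mathbb B$ and
$$Q(u)=\frac{c_KV}{u}+\|J(K_u*K)-J(K)\|^2,\qquad u>0.\tag{5}$$

**Theorem 2.** *a) If $\alpha_c<\alpha\le\infty$, then $ng\|\hat S_{0,h^*}-S_0\|^2$ is bounded away from $0$ and $\infty$ in probability, whereas*
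$$\min_{h\in\mathcal G}E\|\hat S_{0,h}-S_0\|^2=O\big(n^{-(4+2\alpha)/5}+n^{-1}\big)=o\big((ng)^{-1}\big).$$

*b) Almost surely, $Q$ has a unique minimizer $U\in(0,\infty)$. If $\alpha=\infty$, then*
$$\big(h^*/g,\ \sqrt{ng}\,(\hat S_{0,h^*}-S_0)\big)\xrightarrow{d}\big(U,J(K_U)\big).$$

Thus, with no covariate effect, the pilot sets the scale of $h^*$. For $\gamma=1/9$, the squared error has order $n^{-8/9}$ instead of $n^{-1}$.

We next ask how often the selector escapes from the scale of its pilot. Let $W_0$ be a standard real Brownian motion and $\Upsilon(h)=\int_0^hK(r/h)\,dW_0(r)$. Lemma 9 shows that there is $\theta=\theta(K)\in(0,1/2]$ such that
$$P\big(\Upsilon(h)\le0\text{ for all }1\le h\le u\big)=u^{-\theta+o(1)},\qquad u\to\infty.\tag{6}$$
Put $r_D=\max_{y\in D}|y-x|$.

**Theorem 3.** *Let $\alpha=\infty$, $0\le\beta<\gamma$ and $0<a<\min(r_D,\bar h)$. Then*
$$P\big(h^*>an^{-\beta}\big)=n^{-(\gamma-\beta)\theta+o(1)}.$$
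*In particular, $P(h^*>a)=g^{\theta+o(1)}$ and $Eh^*=g^{\theta+o(1)}$, although the median of $h^*$ has order $g$.*

The exponent does not depend on the incidence, the latency, the censoring, the design or the weight. The proof starts from the quantities
$$Z_h=\sqrt n(\hat S_{0,h}-S_0),\qquad A_h=\sqrt n(E^*\hat S^*_{0,h}-S_0),\qquad v_h=nE^*\|\hat S^*_{0,h}-E^*\hat S^*_{0,h}\|^2,$$
which satisfy
$$nM^*(h)=\|Z_g-A_h\|^2+v_h=\|Z_g\|^2-2\langle Z_g,A_h\rangle+\|A_h\|^2+v_h.\tag{7}$$
For $h\gg g$, the cross term has order $(gh)^{-1/2}$ and dominates the last two terms, which have order $1/h$. The criterion therefore favours a bandwidth whose noise points in the direction of the pilot's error. For a large bandwidth to win, essentially no smaller one may do so, and this is the event in (6).

## 3 Pilot bandwidth selection

The loss in Theorem 2 arises because the pilot is more variable than the best estimator. It can be removed by choosing the pilot with the rule of Lepski (1990), using a deliberately large threshold. Let $\lambda_n=(\log n)^6$, and let $\hat g$ be the largest $g\in\mathcal G$ such that
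$$\|\hat S_{0,h'}-\hat S_{0,h}\|\le\lambda_n(nh)^{-1/2}\quad\text{for all }h\le h'\le g\text{ in }\mathcal G.$$
Let $\hat h$ minimize (3) with pilot $\hat g$.

**Theorem 4.** *a) If (A6) holds and $0\le\alpha<1/2$, then $\hat h/h_0\to1$ in probability.*

*b) If $1/2\le\alpha\le\infty$, then $1/\hat h=O_P(1)$ and $\|\hat S_{0,\hat h}-S_0\|^2=O_P(1/n)$.*

These statements concern each sequence of models (A3) and are not minimax claims. The threshold $\lambda_n$ has not been calibrated for finite samples.

## 4 Application to the usual kernels

**Proposition 5.** *The exponent $\theta$ equals $1/2$ for the uniform kernel and $1/4$ for the triangular kernel. For the Epanechnikov kernel, $1/4\le\theta\le\sqrt{15}/12<0.323$.*

The two exact values are the classical exponents of Brownian motion and integrated Brownian motion. With $\gamma=1/9$, Theorem 3 gives the following.

| Kernel | $-\lim\log P(h^*>a)/\log n$ |
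|---|---|
| Uniform | $1/18$ |
| Triangular | $1/36$ |
| Epanechnikov | between $1/36$ and $\sqrt{15}/108$ |

For the Epanechnikov kernel used by LJC, a tenfold increase in $n$ lowers $n^{-\theta/9}$ by only 6 to 8 percent. Such a slow decay would be hard to distinguish from a positive limit by simulation.

## Appendix

The letters $c,C$ denote positive constants and $\ell$ denotes a power of $\log n$. All three may change from line to line. "With high probability" (w.h.p.) means outside an event of probability $O(n^{-k})$ for every $k$, so that unions over the grid and the sample are allowed. Bounds are uniform over the bandwidths concerned.

We use two standard inequalities.

* *Bernstein's inequality* (Pinelis 1994). For independent centred vectors in a Hilbert space, with norms at most $b$ and total variance at most $s^2$, some partial sum exceeds $z$ in norm with probability at most $2\exp\{-z^2/(2s^2+2bz/3)\}$.
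* *Slepian's inequality* (Slepian 1962). Increasing the covariances of a centred Gaussian family, with the variances fixed, does not decrease the probability of staying below given levels.

Let $d(P,P')$ be the uniform distance on $[0,\tau]$ between the subdistribution functions of $(T,\delta)$. Call $P$ *regular* if $P(T>\tau)\ge c$ and $p_P\ge c$. Duhamel's equation (Gill and Johansen 1990) states that
$$S_{P'}(t)-S_P(t)=-S_P(t)\int_{[0,t]}\frac{S_{P'}(u-)}{S_P(u)}\,d(\Lambda_{P'}-\Lambda_P)(u).\tag{8}$$
Integration by parts then shows that, near regular laws, $S_P$, $p_P$, $L_P$ and $\eta_P$ are bounded and Lipschitz in $d$, uniformly in their arguments. Moreover, $\eta_P$ has uniformly bounded variation in $T$ and is constant on $\{T>\tau\}$.

The first lemma is a representation of the type introduced by Lo and Singh (1986). It allows atoms, so it also applies to resamples.

**Lemma 6.** *Let $O_i\sim P_i$ be independent. Let $\pi_i\le C/N$ be nonrandom probability weights, with $n^{1/2}\le N\le Cn$. Let $\hat P$ be the weighted empirical law, and suppose that $\bar P=\sum_i\pi_iP_i$ is regular. Then w.h.p. $d(\hat P,\bar P)\le CN^{-1/2}\log n$ and, uniformly on $[0,\tau]$,*
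$$L_{\hat P}-L_{\bar P}=\sum_i\pi_i\{\eta_{\bar P}(O_i)-E\eta_{\bar P}(O_i)\}+O(\ell N^{-2/3}).$$
*The remainder has the same order in root mean square.*

**Proof of Lemma 6.** The first bound follows from Hoeffding's inequality on a grid of quantiles and monotonicity.

Put $dM=dH^1_{\hat P}-R_{\hat P}\,d\Lambda_{\bar P}$, a centred random measure. By (8),
$$S_{\hat P}(t)-S_{\bar P}(t)=-S_{\bar P}(t)\Big\{\sum_i\pi_i\xi_{\bar P}(O_i,t)+\int_{[0,t]}\varphi\,dM\Big\},$$
where
$$\varphi(u)=\frac1{S_{\bar P}(u)}\Big\{\frac{S_{\hat P}(u-)}{R_{\hat P}(u)}-\frac{S_{\bar P}(u-)}{R_{\bar P}(u)}\Big\}.$$
W.h.p., $\sup|\varphi|\le\ell N^{-1/2}$ and $\varphi$ has variation at most $C$.

Partition $[0,\tau]$ into $O(N^{2/3})$ cells $I$, each a singleton or an open interval with $\bar P(T\in I)\le N^{-2/3}$. Bernstein's inequality gives, w.h.p.,
$$|M(I)|\le\ell\big\{(\bar P(T\in I)/N)^{1/2}+1/N\big\}$$
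for all cells, and $|M|(I)\le CN^{-2/3}$ for the open ones. By Cauchy–Schwarz, $\sum_I|M(I)|\le\ell N^{-1/6}$. Replacing $\varphi$ by one of its values on each cell yields
$$\Big|\int_{[0,t]}\varphi\,dM\Big|\le\sup|\varphi|\sum_I|M(I)|+C\max_{I\text{ open}}|M|(I)\le\ell N^{-2/3}.$$
Expanding the ratio that defines $L_{\hat P}$ adds an error $O(\ell/N)$ and produces (1). The terms can be centred because $\sum_i\pi_iE\eta_{\bar P}(O_i)=0$. The last claim holds because the remainder is always bounded. ∎

We record some consequences. Extend $m$ by zero, and put $\mathcal K_h\phi=K_h*(m\phi)/(K_h*m)$ on $D$. W.h.p., the empirical distribution function of the $X_i$ is uniformly within $n^{-1/2}\log n$ of its mean. We condition on such a design whenever Lemma 6 is applied.

Integration by parts gives $B_{hi}(y)\le C/(nh)$ for $y\in D$ and, for Lipschitz $\phi$,
$$\sum_iB_{hi}(y)\phi(X_i)=\mathcal K_h\phi(y)+O(n^{-1/2}\log n).\tag{9}$$
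Indeed, $K_h$ has variation $O(1/h)$, while $\phi-\mathcal K_h\phi(y)=O(h)$ on the window. The same two facts show that $\mathcal K_h\phi$ is Lipschitz uniformly in $h$. From Lemma 6, (2) and (9), w.h.p.,
$$\hat S_{0,h}-S_0=\varepsilon b(h)+O\big((nh)^{-1/2}\log n\big).\tag{10}$$

The Kaplan–Meier estimator of $G$ is w.h.p. within $\ell n^{-1/2}$ of $G$ on $[0,\tau]$, by (8) with the roles of $Y$ and $C$ exchanged. Hence the bootstrap laws are regular w.h.p. Applied to the resample, Lemma 6 and (2) give
$$E^*\hat S^*_{0,h}=\frac{\sum_jB_{hj}(x)\hat p_g(X_j)\hat S_{0,g}(\cdot|X_j)}{\sum_jB_{hj}(x)\hat p_g(X_j)}+O\big(\ell(nh)^{-2/3}\big).\tag{11}$$
For $|X_j-x|\le h$, the law of $O_j^*$ is within $O(h+n^{-c})$ of the mixture $(\mathcal K_gP_\cdot)(x)$, which is within $O(g)$ of $P_x$. Also $nh\sum_jB_{hj}(x)^2=c_K/m(x)+O(h+n^{-c})$. Computing the variance of the linear term in Lemma 6, we obtain
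$$hv_h=c_KV+O(h+g+n^{-c}).\tag{12}$$
Both (11) and (12) hold w.h.p., simultaneously for the pilot in (A5) and for all pilots in $\mathcal G$.

**Proof of Theorem 1.** We use only that $\alpha<1/2$, $g\to0$ and $g/(h_0\log^2n)\to\infty$. These conditions hold when $\alpha<\alpha_c$.

Apply Lemma 6 to the pilot estimators in (11), and then (9) twice. This gives
$$E^*\hat S^*_{0,h}-\hat S_{0,g}=\varepsilon b_g(h)+O\big((ng)^{-1/2}\log n+\ell n^{-1/2}\big),$$
where
$$b_g(h)=\frac{\mathcal K_h\mathcal K_g(p\Delta)}{\mathcal K_h\mathcal K_gp}(x)-\frac{\mathcal K_g(p\Delta)}{\mathcal K_gp}(x).$$
The error is $o((nh_0)^{-1/2})=o(\varepsilon h_0^2)$.

As $g\to0$, $\mathcal K_gp\to p$ and $\mathcal K_g(p\Delta)\to p\Delta$ uniformly on $D$, and in $C^2$ near $x$, uniformly in $t$. Taylor's formula for small $h$, and uniform convergence for the remaining $h$, give $\sup_h\|b_g(h)-b(h)\|/h^2\to0$. By (A6), $\|b(h)\|\ge ch^2$ on $(0,\bar h]$.

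It follows from (7) and (12) that, for $h=uh_0\in\mathcal G$,
$$nh_0M^*(h)=c_KV\,(u^4/4+1/u)+o(1),$$
uniformly for $u$ in compact subsets of $(0,\infty)$. The left side is also at least $c/u$ for small $u$ and at least $cu^4$ for large $u$. The limit has its unique minimum at $u=1$. ∎

Let $P_{[q]}$ be the law of $O$ with susceptible probability $q$, latency $S_0$ and censoring law $G$. For $y\in D$, put $\zeta_y=p(y)\eta_{P_{[p(y)]}}$. Let $\Gamma_y$ be $m(y)$ times the covariance operator of $\zeta_y(O)$ under $P_{[p(y)]}$, and set $\Gamma_y=0$ outside $D$. Thus $\Gamma_x=\mu_0^2\Sigma$.

**Lemma 7.** *The operator $\Gamma_x$ has infinite rank. Uniformly in $e\in\mathbb H$ and $y\in D$,*
$$\langle e,\Gamma_ye\rangle\asymp\langle e,\Gamma_xe\rangle,\qquad \langle e,\Gamma_ye\rangle=\{1+O(|y-x|)\}\langle e,\Gamma_xe\rangle.$$

**Proof of Lemma 7.** Write $F=1-S_0$ and $q=p(y)$. Let $\phi$ be the primitive of $ew$ with $\int\phi\,dF=0$, and put $\Phi(u)=\int_0^u\phi\,dF$. By (1), $\langle e,\zeta_y\rangle$ is the integral, against the martingale $\xi_{P_{[q]}}(O,du)$, of
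$$-\int_u^\tau(1-qF)\,d\phi+(1-q)\int_0^\tau F\,d\phi=(1-qF(u))\phi(u)+q\Phi(u).$$
Hence
$$\langle e,\Gamma_ye\rangle=m(y)\,q\int\Big(\phi+\frac{q\Phi}{1-qF}\Big)^2\frac{dF}{1-G}.$$
Without the factor $1/(1-G)$, the integral equals
$$\int\phi^2dF+\int d\{q\Phi^2/(1-qF)\}=\int\phi^2dF.$$
So the quadratic form is comparable to $\int\phi^2dF$, which has infinite rank because $F$ is continuous. The last claim follows from $\sup\Phi^2\le\int\phi^2dF$ and the Lipschitz continuity of $m$ and $p$. ∎

**Lemma 8.** *Let $\alpha>0$. For each $n$, the sample can be constructed together with a continuous centred Gaussian process $W$ in $\mathbb H$ such that the following holds. The process starts at $0$ and has independent increments with covariance $(\Gamma_{x+r}+\Gamma_{x-r})dr$. With $I(f)=\int_0^\infty f\,dW$, w.h.p., for all $h\in\mathcal G\cup\{g\}$,*
$$Z_h=\sqrt n\,\varepsilon b(h)+I(K_h)/\mu_h+O(n^{-c}h^{-1/2}),\tag{13}$$
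$$A_h=\sqrt n\,\varepsilon b(h)+I(K_h*K_g)/\mu_h+O(n^{-c}h^{-1/2}+\sqrt n\,\varepsilon g^2).\tag{14}$$

**Proof of Lemma 8.** *Coupling.* Generate $(X_i,O_i^0)$, with $O_i^0\sim P_{[p(X_i)]}$ given $X_i$, from a uniform point of the unit square. Use the quantile transform for $X_i$ and the conditional quantile transform for $(2\delta-1)T$. Put $O_i=O_i^0$ with probability $1-\varepsilon$, and otherwise draw $O_i$ afresh with latency $\Psi(\cdot|X_i)$.

Then $\zeta_i=\zeta_{X_i}(O_i^0)$ is a bounded function $f(s,u)$ of the uniform point. In $u$, it has mean zero and uniformly bounded variation. Moreover,
$$\int\|f(s,u)-f(s',u)\|^2du\le C|s-s'|.$$
This holds because $\zeta_y$ and $P_{[p(y)]}$ are Lipschitz in $y$, and because composing a function of bounded variation with two quantile functions gives an $L^1$ difference of at most a constant times the Kolmogorov distance.

By Tusnády (1977), the bivariate uniform empirical process can be coupled with its Brownian bridge so that their uniform distance exceeds $n^{-1/2}(C\log n+z)\log n$ with probability at most $Ce^{-cz}$. Let $W(r)$ be the integral of $f\,1\{|X-x|\le r\}$ against this bridge. It has the stated covariance because $f$ is centred in $u$.

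Freeze $s$ in $f$ on each of $\lceil n^{1/3}\rceil$ equal strips. By Bernstein's inequality given the design, and by Gaussian tail bounds, this changes the empirical and the Gaussian integrals by at most $\ell n^{-1/6}$, uniformly in $r$. Integration by parts in each strip bounds the difference of the frozen integrals by $\ell n^{1/3-1/2}$. Thus, w.h.p.,
$$\sup_r\Big\|n^{-1/2}\sum_i\zeta_i1\{|X_i-x|\le r\}-W(r)\Big\|\le\ell n^{-1/6}.$$
Both $K_h$ and $K_h*K_g$ are even, nonincreasing on $[0,\infty)$ and bounded by $C/h$. For either function $k$, therefore, $n^{-1/2}\sum_ik(X_i-x)\zeta_i$ differs from $I(k)$ by at most $\ell n^{-1/6}/h\le\ell n^{-1/24}h^{-1/2}$.

*Linearization.* Put $\bar P_j=\sum_iB_{gi}(X_j)P_{X_i}$, and let $\pi_j$ be probability weights proportional to $B_{hj}(x)p_{\bar P_j}$. Subtract $S_0$ in (11) and replace $\hat p_g(X_j)$ by $p_{\bar P_j}$. This costs at most $\ell(ng)^{-1/2}\{\varepsilon+(ng)^{-1/2}\}$. Now expand each $\hat S_{0,g}(\cdot|X_j)$ by Lemma 6. Since $\gamma<1/5$, we have $\sqrt n(ng)^{-2/3}\le n^{-c}$ and $\ell(ng)^{-1/2}\le g^2$. Hence, up to the error in (14),
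$$A_h=\sqrt n\sum_j\pi_j(L_{\bar P_j}-S_0)+\sqrt n\sum_i\sum_j\pi_jB_{gi}(X_j)\{\eta_{\bar P_j}(O_i)-E\eta_{\bar P_j}(O_i)\},$$
with expectations conditional on the design.

By (2) and (9), the first term is $\sqrt n\,\varepsilon\{b(h)+O(g^2)\}$. Here we use that $\mathcal K_g\phi-\phi=O(g^2)$ for $\phi\in C^2$, except within $g$ of the ends of $D$. There the difference is $O(g)$ and $K_h(x-\cdot)$ is bounded.

In the second term, only indices with $|X_i-x|\le h+g$ contribute. Replacing sums over $j$ by integrals gives
$$n\sum_j\pi_jB_{gi}(X_j)=\frac{p(X_i)}{\mu_h}(K_h*K_g)(X_i-x)+O\Big(\frac{n^{-c}}{h+g}\Big).$$
The exceptions are the $O(ng)$ indices within $2g$ of the ends of $D$, for which both main terms are $O(1)$. Also, $d(\bar P_j,P_{[p(X_i)]})=O(g+\varepsilon)$ when $|X_i-X_j|\le g$, and $O_i\ne O_i^0$ has conditional probability at most $\varepsilon$.

Thus the second term differs from $n^{-1/2}\mu_h^{-1}\sum_i(K_h*K_g)(X_i-x)\zeta_i$ by a sum of conditionally independent centred vectors. They are bounded by $C/(\sqrt n\,h)$ and have total variance $O(n^{-c}/h+g)$. Bernstein's inequality and the coupling prove (14). The same argument with the single set of weights $B_{hi}(x)$ proves (13). ∎

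**Proof of Theorem 2.** *The limit process.* The processes $J(K_u)$ and $J(K_u*K-K)$ are locally Hölder of order $1/3$ in $u$. Their first four coordinates in an eigenbasis $(e_k)$ of $\Sigma$, with positive eigenvalues, have a joint density that is bounded locally uniformly in $u$. Cover a compact interval by $O(1/s)$ intervals of length $s$. On the event that the Hölder constant is at most $C$, a zero then has probability $O(s^{4/3-1})$. So almost surely neither process has a zero.

We have $Q(0+)=\infty$ and $Q(\infty)=\|J(K)\|^2$. As $u\to\infty$,
$$\sqrt u\,\{Q(u)-Q(\infty)\}=-2\langle J(K),\sqrt u\,J(K_u*K)\rangle+o_P(1).$$
Take $u=k,k^2,\dots,k^j$ and let $k\to\infty$. The vectors $\sqrt u\,J(K_u*K)$, together with $J(K)$, converge in law to $j+1$ independent copies of $J(K)$. Thus $P(\inf Q\ge Q(\infty))\le2^{-j}$ for every $j$. Almost surely, therefore, the infimum is attained and is smaller than $\|J(K)\|^2$.

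For uniqueness, it suffices to exclude the tie $\inf_{(0,r]}Q=\min_{[r',r'']}Q$ for rationals $0<r<r'<r''$. Let $N=\langle\mathbb B(1+r')-\mathbb B(1+r),e_k\rangle$, and condition on the Gaussian component of $\mathbb B$ independent of $N$. The left side of the tie does not depend on $N$. The right side is locally Lipschitz in $N$, so its derivative vanishes almost everywhere on the set of ties.

At such a value of $N$, every minimizer $u\in[r',r'']$ satisfies $\partial_NQ(u)=0$. Since $K_u*K-K>0$ on $(1+r,1+r')$, this means that $\langle J(K_u*K-K),e_k\rangle=0$. This holds for every $k$, so a tie almost surely forces a zero of $J(K_u*K-K)$. Ties therefore have probability zero.

*Convergence.* For $\alpha>\alpha_c$ we have $\sqrt{ng}\,\varepsilon g^2\to0$. By Lemma 7, $W(g\,\cdot)/(\mu_0\sqrt g)$ converges in law to $\mathbb B$, locally uniformly. Hence (7) and (12)–(14) give
$$\big(\sqrt g\,Z_g,\ \sqrt g\,Z_{ug},\ ngM^*(ug)\big)\xrightarrow{d}\big(J(K),J(K_u),Q(u)\big),\tag{15}$$
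uniformly for $u$ in compact subsets of $(0,\infty)$, with $ug$ rounded to the grid.

For $h\ge g$, both $\|I(K_h)\|$ and $\|I(K_h*K_g)\|$ are at most $Ch^{-1}\sup_{r\le2h}\|W(r)\|$. Doob's inequality on dyadic blocks gives
$$E\sup_{h\ge ug}\sqrt g\,\big(\|I(K_h)\|+\|I(K_h*K_g)\|\big)\le Cu^{-1/2},\qquad u\ge1.\tag{16}$$

By (15), $ngM^*(h^*)=O_P(1)$, so (12) gives $g/h^*=O_P(1)$. By (7),
$$\big|\,\|A_{h^*}\|-\|Z_g\|\,\big|\le\{nM^*(h^*)\}^{1/2}.$$
Together with (15) and $\min Q<\|J(K)\|^2$, this shows that $\sqrt g\,\|A_{h^*}\|$ is bounded away from $0$ and $\infty$ in probability.

On $\{h^*>ug\}$, with $u$ large, (13), (14) and (16) transfer this conclusion to $\sqrt g\,\|Z_{h^*}\|$. On $\{g/u\le h^*\le ug\}$, it follows from (15), because $s\mapsto J(K_s)$ has no zero. This proves the first claim of a). The second follows from the bound $E\|\hat S_{0,h}-S_0\|^2\le C\{\varepsilon^2h^4+(nh)^{-1}\}$, given by Lemma 6, (2) and (9).

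If $\alpha=\infty$, then (14), (16) and the lower bound on $\sqrt g\,\|A_{h^*}\|$ give $h^*/g=O_P(1)$. Part b) now follows from (15) and the argmin continuous mapping theorem. ∎

**Lemma 9.** *a) Relation (6) holds with $0<\theta\le1/2$. Put $s_u(z)=-\log P(\Upsilon(h)\le z\sqrt h\text{ for all }1\le h\le u)$. Then*
$$\big|s_u(z)^{1/2}-s_u(0)^{1/2}\big|\le|z|\{2(1+\log u)\}^{1/2}.\tag{17}$$

*b) Let $\sigma$ lie between two positive constants on $[r_0,r_0']$, and let $\phi$ be absolutely continuous with $\phi(r_0)=0$. Then*
$$P\Big(\Big|\int_{r_0}^r\sigma\,dW_0-\phi(r)\Big|\le\frac{\sqrt r}2\text{ on }[r_0,r_0']\Big)\ge\exp\Big\{-C\Big(1+\log\frac{r_0'}{r_0}+\int\phi'^2\Big)\Big\}.\tag{18}$$

**Proof of Lemma 9.** The process $e^{-s/2}\Upsilon(e^s)$ is stationary, with correlation
$$\rho(s)=c_K^{-1}e^{-s/2}\int K(v)K(e^{-s}v)\,dv\in[e^{-s/2},Ce^{-s/2}],\qquad s\ge0.$$
By Slepian's inequality, its persistence probability is supermultiplicative, so $\theta$ exists. Comparison with $e^{-s/2}W_0(e^s)$ gives $\theta\le1/2$.

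At $k$ equally and sufficiently widely spaced points, the correlation matrix has its eigenvalues in $[1/2,3/2]$. Bounding the Gaussian density shows that the negative orthant has probability at most $(\sqrt3/2)^k$. Hence $\theta>0$.

Proposition 3.1 of Aurzada and Dereich (2013) states that an event of Gaussian probability $e^{-s}$, shifted by a Cameron–Martin vector of norm $b$, has probability at least $\exp\{-(\sqrt s+b/\sqrt2)^2\}$. The shift with derivative $2|z|\max(r,1)^{-1/2}$ on $[0,u]$ has $b^2=4z^2(1+\log u)$, and it raises $\Upsilon(h)$ by at least $|z|\sqrt h$ on $[1,u]$. With the monotonicity of $s_u$, this proves (17).

For (18) with $\phi=0$, require the increments within each block $[2^kr_0,2^{k+1}r_0]$ to stay below $(2^kr_0)^{1/2}/7$ in absolute value. These events are independent, and each has probability at least $c$. For general $\phi$, use that shifting a symmetric event multiplies its probability by at least $e^{-b^2/2}$, by the Cameron–Martin formula. ∎

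**Proof of Theorem 3.** Put $a_n=an^{-\beta}$. For a small $\nu\in(0,(\gamma-\beta)/4)$, put $r_1=gn^\nu$ and $r_2=a_nn^{-\nu}$.

*Reduction to a real process.* Let $\mathcal F$ be generated by $W$ on $[0,g]$. The vector $e=\sqrt g\,I(K_g)/\mu_g$ is $\mathcal F$-measurable, and $\sqrt g\,Z_g=e+O(n^{-c})$ w.h.p. Define
$$\omega(r)=\langle e,W(r)\rangle,\qquad\sigma(r)^2=\langle e,(\Gamma_{x+r}+\Gamma_{x-r})e\rangle.$$
By Lemma 7, $\sigma(r)\asymp\sigma(0)$ on $[0,r_D)$, and $\sigma(r)=\sigma(0)\{1+O(r)\}$. For $g\le r<r_D$ we can write
$$\omega(r)=\omega(g)+\int_g^r\sigma\,dW_0,$$
where $W_0$ is a standard Brownian motion independent of $\mathcal F$. We build $\Upsilon$ from this $W_0$.

The covariance of $e$ is at least $c\Gamma_x$, which has infinite rank. Hence $P(\sigma(0)\le s)\le C_ks^k$ for every $k$, and $\sigma(0)\ge n^{-\nu/4}$ w.h.p.

Let $f_h=K_h*K_g$ and
$$\chi(h)=\sqrt h\int_0^\infty f_h\,d\omega=\sqrt h\int_0^{h+g}\omega(r)\,(-df_h(r)).$$
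The measure $-df_h$ is positive, with total mass at most $C/h$. Lemma 8, (12) and Gaussian tail bounds give, w.h.p., for $h\in\mathcal G$ and $r\ge g$,
$$\sqrt{gh}\,\langle Z_g,A_h\rangle=\chi(h)/\mu_h+O(n^{-c}),\tag{19}$$
$$g\|Z_g\|^2+h\|A_h\|^2+hv_h\le\ell,\qquad\sup_{s\le r}|\omega(s)|\le\ell\sqrt r.\tag{20}$$
For $h\ge g$,
$$\int(f_h-K_h)^2\le\frac Ch\int|f_h-K_h|\le\frac{Cg}{h^2}.$$
Replace $f_h$ by $K_h$ and $\sigma(r)$ by $\sigma(0)$ in $\chi(h)$, treating $[0,g]$ separately. This gives, w.h.p.,
$$\chi(h)=\sigma(0)\frac{\Upsilon(h)}{\sqrt h}+O\big(\ell\sqrt{g/h}+\ell h\big)=\sigma(0)\frac{\Upsilon(h)}{\sqrt h}+O(\ell n^{-\nu/2})\tag{21}$$
for all $h\in\mathcal G\cap[r_1,r_2]$.

*Upper bound.* Suppose that $h^*>a_n$. For $h\in\mathcal G\cap[r_1,r_2]$, the inequality $M^*(h)\ge M^*(h^*)$, with (7) and (20), gives
$$2\langle Z_g,A_h\rangle\le\|A_h\|^2+v_h+2\langle Z_g,A_{h^*}\rangle\le\ell\{h^{-1}+(ga_n)^{-1/2}\}.$$
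Multiply by $\sqrt{gh}$, and use (19), (21) and $\sigma(0)\ge n^{-\nu/4}$. For small $\nu$, we obtain $\Upsilon(h)/\sqrt h\le\ell n^{-\nu/4}$.

Since $\Upsilon(h)=\int_{(0,1]}W_0(sh)\,(-dK(s))$, the oscillation of $\Upsilon(h)/\sqrt h$ between neighbouring grid points is w.h.p. at most $\ell n^{-\kappa/2}$. So $\Upsilon(h)\le o(1)\sqrt h$ throughout $[r_1,r_2]$. Scaling and (17) yield
$$P(h^*>a_n)\le n^{-(\gamma-\beta-2\nu)\theta+o(1)}.$$
Now let $\nu\to0$.

*Lower bound.* We construct an event on which $nM^*(h)>\|Z_g\|^2$ for every grid point $h\le a_n$, while the reverse inequality holds at some larger grid point. Let
$$E_0=\Big\{\|e\|^2<c_KV/10,\quad\sigma(0)>1/C_0,\quad\sup_{r\le g}|\omega(r)|<C_0\sqrt g\Big\}\in\mathcal F.$$
By weak convergence of the rescaled $W$, $P(E_0)\ge c$ for a large fixed $C_0$.

Fix $\varrho>0$ with $(1+4\varrho)a<\min(r_D,\bar h)$, and write $a_{n,j}=(1+j\varrho)a_n$. For $z\in(0,1)$ and large constants $C_1,C_2$ chosen below, put
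$$\phi(r)=\sqrt{r_2}-\sqrt r+C_2(r-a_{n,1})_+/\sqrt{a_n}.$$
Consider the following events.

* $E_1$: $\omega(r)\le(C_0+1)\sqrt g$ on $[g,2g]$, and $\omega(r)\le-C_1\sqrt r$ on $[2g,2r_1]$.
* $E_2$: $\Upsilon(h)\le-z\sqrt h$ on $[r_1,r_2]$.
* $E_3$: $\omega(r)\le-\sqrt r$ on $[r_2n^{-\nu},r_2]$.
* $E_4$: $|\omega(r)-\omega(r_2)-\phi(r)|\le\sqrt r/2$ on $[r_2,a_{n,4}]$.

Condition on $\mathcal F$ and work on $E_0$. By (18), each of $E_1$, $E_3$ and $E_4$ has probability at least $cn^{-C\nu}$, with $C$ independent of $\nu$ and $z$. For $E_1$, use a large negative multiple of $\sqrt r-\sqrt g$ as the drift. For $E_3$, put $r_0=r_2n^{-\nu}$ and first require $\omega(r_0)\le-2\sqrt{r_0}$, which has probability at least $c$. Then use the drift $-2(\sqrt r-\sqrt{r_0})$.

The events $E_1$, $E_2$ and $E_3$ impose upper bounds on Wiener integrals of nonnegative functions. By Slepian's inequality, the probability of their intersection is at least the product of their probabilities. They depend only on $W_0$ up to time $r_2$, so $E_4$ is independent of them. With (17),
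$$P(E_0\cap\dots\cap E_4)\ge n^{-(\gamma-\beta)\theta-C\nu-Cz+o(1)}.\tag{22}$$

We now work on this intersection and on the high-probability events above. For $h\le8g$, (7) and (12) give
$$nM^*(h)\ge v_h\ge\frac{c_KV}{9g}>\|Z_g\|^2.$$
For $h\ge8g$, the measure $-df_h$ gives mass at least $K(3/8)/h$ to $[h/4,h+g]$. We distinguish three ranges.

1. If $8g\le h\le r_1$, then $E_0$ and $E_1$ give $\chi(h)\le C-cC_1\le-1$ for large $C_1$.
2. If $r_1\le h\le r_2$, then $E_2$ and (21) give $\chi(h)\le-z/C_0+o(1)$.
3. If $r_2\le h\le a_n$, then $E_3$ and $E_4$ give $\omega(r)\le-\sqrt r/2$ on $[r_2n^{-\nu},a_{n,1}]$. By (20), smaller $r$ contribute at most $\ell n^{-\nu/2}$ to $\chi(h)$. Hence $\chi(h)\le-c$.

In each range, (19) gives $\langle Z_g,A_h\rangle<0$. Thus $nM^*(h)>\|Z_g\|^2$ for all grid points $h\le a_n$.

Finally, take a grid point $h'\sim a_{n,3}$. By $E_4$ and (20), $\omega\ge-C\sqrt{a_n}$ on $[0,a_{n,4}]$, and $\omega\ge(C_2\varrho-C)\sqrt{a_n}$ on $[a_{n,2},a_{n,4}]$, with $C$ independent of $C_2$. The latter interval has mass at least $c/a_n$ under $-df_{h'}$. Hence $\chi(h')\ge1$ for large $C_2$. By (7), (19) and (20),
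$$nM^*(h')-\|Z_g\|^2\le\ell/a_n-c(ga_n)^{-1/2}<0.$$
So $h^*>a_n$. Letting $\nu,z\to0$ in (22) proves the lower bound.

For the mean, $Eh^*\ge aP(h^*>a)$. Conversely, split $Eh^*=\int_0^{\bar h}P(h^*>s)\,ds$ at the points $an^{-j\gamma/k}$, $0\le j<k$. Since $\theta<1$, each piece is at most $n^{-\gamma\theta+\gamma/k+o(1)}$, and we let $k\to\infty$. The claim on the median follows from Theorem 2. ∎

**Proof of Theorem 4.** a) By (10), the stochastic errors in the definition of $\hat g$ are $o(\lambda_n(nh)^{-1/2})$. The equation $\varepsilon g^2=\lambda_n(ng)^{-1/2}$ has a solution of order $h_0\lambda_n^{2/5}$, which tends to $0$.

Since $\|b(h)\|\le Ch^2$, every $g\le ch_0\lambda_n^{2/5}$ is accepted w.h.p. The expansion of $b$ shows that the pair $h'\sim Ch_0\lambda_n^{2/5}$, $h\sim h'/2$ violates the rule for large $C$. Hence $\hat g\asymp h_0(\log n)^{12/5}$ w.h.p. The proof of Theorem 1 applies simultaneously to all grid pilots of this order.

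b) Here $\varepsilon\|b(h)\|\le Cn^{-1/2}$, so (10) gives $\hat g=\bar h$ w.h.p. By Lemma 6, $\hat S_{0,\bar h}(\cdot|y)-S_0$ has conditional mean square $O(1/n)$, uniformly in $y$. For $h=\bar h$, the weights in (11) are $O(1/n)$. Therefore $nM^*(\bar h)=O_P(1)$.

As $h\to0$, the argument for (12) shows that $hv_h$ tends to the analogue of $c_KV$ for the law $P_{[q]}$, with $q=\mathcal K_{\bar h}p(x)$. This constant is positive by the proof of Lemma 7. Since $nM^*(h)\ge v_h$, we obtain $1/\hat h=O_P(1)$. Then (13) gives $Z_{\hat h}=O_P(1)$. ∎

**Proof of Proposition 5.** For the uniform kernel, $\Upsilon=W_0/2$, so $\theta=1/2$. For the triangular kernel, $\Upsilon(h)=h^{-1}\int_0^hW_0(r)\,dr$, whose exponent is $1/4$ (Sinai 1992; for the form (6), Aurzada and Dereich 2013, Theorem 1.4 and Corollary 3.5).

The correlations for the triangular and Epanechnikov kernels are
$$\rho_1(s)=\tfrac12(3e^{-s/2}-e^{-3s/2}),\qquad\rho_2(s)=\tfrac14(5e^{-s/2}-e^{-5s/2}).$$
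Since $\rho_1-\rho_2=e^{-s/2}(1-e^{-s})^2/4\ge0$, Slepian's inequality gives $\theta\ge1/4$ for the Epanechnikov kernel.

Put $k=\sqrt{5/3}$ and $f(s)=\rho_2(s)-\rho_1(ks)$. Then $f(0)=f'(0)=0$ and
$$f''+3f'+\tfrac54f=-(3-2k)\,k\,\rho_1'(ks)\ge0.$$
The Green function $(e^{-s/2}-e^{-5s/2})/2$ is nonnegative, so $f\ge0$. Slepian's inequality now gives $\theta\le k/4=\sqrt{15}/12$. ∎
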